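\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\pmb{x}}
\newcommand{\by}{\pmb{y}}
\newcommand{\bX}{\pmb{X}}
\newcommand{\bY}{\pmb{Y}}
\newcommand{\bU}{\pmb{U}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\tmax}{\theta_{\max}}
\newcommand{\te}{\theta_\epsilon}

\begin{document}
\title{Quantile Reverse Waterfilling and the Gauss-Markov Source at Its Maximum Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider fixed-length compression, under squared error, of a Gaussian vector whose covariance matrix has eigenvalues $\sigma_1^2,\dots,\sigma_n^2>0$. Reverse waterfilling chooses the water level $\theta$ so that the mean of $T_\theta=\sum_i\min(\theta,\sigma_i^2)G_i^2$, with $G_i$ i.i.d.\ standard Gaussian, equals the distortion budget. We show that matching the $(1-\epsilon)$-quantile instead determines the minimum code size at excess-distortion probability $\epsilon$, up to a factor that depends on $\epsilon$ alone. That size is of order $e^{R}\sqrt{1+\kappa}$, where $R$ is the waterfilling rate in nats per block and $\kappa$ is an explicit function of $\theta$ and the eigenvalues. The result holds for every blocklength, covariance matrix and distortion. We also prove a converse with no error term: the squared error of any code with at most $e^R$ codewords stochastically dominates $T_\theta$. We then treat the corner at which the dispersion curve of the Gauss-Markov source with gain $0<a<1$ ends. At the maximum distortion and for $\epsilon<1/2$, the logarithm of the minimum code size is $c_1\sqrt n+c_2n^{1/6}+\frac14\log n+O(1)$ with explicit $c_1,c_2>0$. The corner therefore gives the operational dispersion, but the usual logarithmic remainder fails there.
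\end{abstract}

\section{Introduction}
The rate-distortion function (RDF) of a Gaussian source under squared error is computed by reverse waterfilling. Shannon~\cite{shannon} solved the memoryless case, Kolmogorov~\cite{kolmogorov} the stationary case, and Gray~\cite{gray} the autoregressive case. These results concern the limit of long blocks.

At blocklength $n$, one asks for the least number $M^\star(n,d,\epsilon)$ of codewords with which the distortion exceeds $d$ with probability at most $\epsilon$. For memoryless sources, Ingber and Kochman~\cite{ingber} and Kostina and Verd\'u~\cite{kv} established the Gaussian approximation
\begin{align}
\log M^\star(n,d,\epsilon)=n\mathbb{R}(d)+\sqrt{nV(d)}\,Q^{-1}(\epsilon)+O(\log n),\label{GA}
\end{align}
where $\mathbb R(d)$ is the RDF and $V(d)$ is the dispersion. Tan~\cite{tan} recently identified the last term as $\frac12\log n+O(1)$ for discrete memoryless sources at interior distortions. Tian and Kostina~\cite{tk,tk2} found the dispersion of the Gauss-Markov source. Ta\c{s}\c{c}\i{} and Kostina~\cite{tasci} obtained the remainder $O(\log n)$ for Gaussian sources with memory under regularity conditions, which cover autoregressive sources at a fixed distortion below the maximum distortion $\dmax$.

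Two features of~\cite{tk} motivate this paper. First, it contains a volumetric converse that has no error term and is second-order optimal up to a critical distortion $d_c$. Above $d_c$ that converse misses even the first-order term. Second, its dispersion curve does not tend to zero at $\dmax$. The curve reaches a corner of positive height and drops along a vertical segment, and no coding theorem is given for the corner or the segment. We ask whether the volumetric bound has a continuation beyond $d_c$ that stays accurate up to and including $\dmax$, and what it says about the corner.

The continuation is obtained by matching the water level to a quantile of the test channel's distortion instead of its mean. This gives a converse with no error term for every Gaussian vector (Theorem~\ref{thm:dom}). Multiplied by an explicit square-root factor, the converse gives $M^\star$ up to constants that depend only on $\epsilon$ (Theorem~\ref{thm:main}). No stationarity, spectral bound or limit in $n$ is assumed, so the result applies where~\eqref{GA} is not uniform. For the Gauss-Markov source with $0<a<1$, at $\dmax$ and with $\epsilon<1/2$, it shows that the corner is operational and that a term of order $n^{1/6}$ follows (Theorem~\ref{thm:corner}). The points below the corner belong to other Gaussian sources with the same limiting eigenvalue distribution (Corollary~\ref{cor:segment}).

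Section~\ref{sec:model} sets up the problem and Section~\ref{sec:main} states the results. Sections~\ref{sec:conv} and~\ref{sec:ach} prove the converse and achievability parts. The appendices contain the estimates on Gaussian quadratic forms and the computations for the Gauss-Markov source.

\emph{Notations:} Vectors are boldface, $\|\cdot\|$ is the Euclidean norm, $\sd$ is the standard deviation, and $t_+=\max(t,0)$. The standard Gaussian tail function is $Q$, and $z\triangleq Q^{-1}(\epsilon)$. The letters $c,C$ denote positive absolute constants, and $c_\epsilon,C_\epsilon$ denote positive constants that depend only on $\epsilon$. Their values may change between lines. We write $A\asymp B$ if $A/B$ lies between two positive constants. Logarithms are natural.

\section{Problem Formulation}\label{sec:model}
\subsection{Operational definitions}
The source is $\bU\sim\mathcal N(\pmb 0,\mathsf\Sigma)$ in $\mathbb R^n$, where $\mathsf\Sigma$ has eigenvalues $\sigma_1^2\ge\dots\ge\sigma_n^2>0$. A codebook is a finite nonempty set $\mathcal C\subset\mathbb R^n$, and its squared error at $\bx$ is $D(\bx)\triangleq\min_{\by\in\mathcal C}\|\bx-\by\|^2$. For $d>0$ and $\epsilon\in(0,1)$,
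\begin{align}
M^\star(n,d,\epsilon)\triangleq\min\{|\mathcal C|:\ \PP[D(\bU)>nd]\le\epsilon\}.
\end{align}
Our principal example is the Gauss-Markov source
\begin{align}
U_0=0,\qquad U_i=aU_{i-1}+Z_i,\qquad 0\le a<1,\label{GM}
\end{align}
with $Z_i$ i.i.d.\ $\mathcal N(0,\sigma^2)$.

\subsection{Informational definitions}
For a water level $\theta\in(0,\sigma_1^2]$ and i.i.d.\ standard Gaussian $G_i$, let
\begin{align}
R(\theta)\triangleq\frac12\sum_i\Big(\log\frac{\sigma_i^2}{\theta}\Big)_+,\qquad
T_\theta\triangleq\sum_i\min(\theta,\sigma_i^2)G_i^2,\qquad N(\theta)\triangleq\EE T_\theta .
\end{align}
The RDF-achieving test channel at level $\theta$ has mutual information $R(\theta)$, and its squared error is distributed as $T_\theta$. Classical reverse waterfilling solves $N(\theta)=nd$. We define the \emph{quantile water level} $\te$ by
\begin{align}
\PP[T_{\te}>nd]=\epsilon.\label{level}
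\end{align}
The probability $\PP[T_\theta>nd]$ increases continuously and strictly from $0$ to $\PP[\|\bU\|^2>nd]$ on $(0,\sigma_1^2]$. If the latter value is at most $\epsilon$, then one codeword suffices and we put $\te=\sigma_1^2$. Otherwise~\eqref{level} has a unique solution, and $\te<\sigma_1^2$.

We also define
\begin{align}
W(\theta)&\triangleq\sum_i\min\Big(1,\frac{\sigma_i^4}{\theta^2}\Big),&
K(\theta)&\triangleq\sum_i\Big(1-\frac{\theta}{\sigma_i^2}\Big)_+,\\
\kappa(\theta)&\triangleq K(\theta)\Big(1-\frac{K(\theta)}{W(\theta)}\Big),&
\MM(\theta)&\triangleq e^{R(\theta)}\sqrt{1+\kappa(\theta)}.
\end{align}
Here $W\ge1$, and $W/2$ is the variance of the $\mathsf d$-tilted information~\cite[Th.~2]{tk}. With $\bar K\triangleq W-K=\sum_i\min(\theta/\sigma_i^2,\sigma_i^4/\theta^2)$, we have
\begin{align}
\tfrac12\min(K,\bar K)\le\kappa\le\min(K,\bar K).\label{kmin}
\end{align}
In terms of the counting function $\nu(s)\triangleq\#\{i:\sigma_i^2>s\}$,
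\begin{align}
N(\theta)=\int_0^\theta\nu(s)\,ds,\quad R(\theta)=\int_\theta^\infty\frac{\nu(s)}{2s}\,ds,\quad
\theta^2W(\theta)=\int_0^\theta2s\nu(s)\,ds,\quad K(\theta)=\theta\int_\theta^\infty\frac{\nu(s)}{s^2}\,ds.\label{count}
\end{align}

\subsection{Related work}
The source~\eqref{GM} has spectrum $S(w)=\sigma^2/(1+a^2-2a\cos w)$, with minimum $d_c=\sigma^2/(1+a)^2$, mean $\dmax=\sigma^2/(1-a^2)$ and maximum $\tmax=\sigma^2/(1-a)^2$. For $d<\dmax$, its dispersion is~\cite[Th.~1]{tk}
\begin{align}
V(d)=\frac1{4\pi}\int_{-\pi}^\pi\min\Big(1,\frac{S(w)^2}{\theta^2}\Big)dw,\qquad\text{where}\quad d=\frac1{2\pi}\int_{-\pi}^\pi\min(\theta,S(w))\,dw.\label{disp}
\end{align}
At $\theta=\tmax$ this parametric curve reaches the corner $(\dmax,V_\star)$, where
\begin{align}
V_\star=\frac{(1+a^2)(1-a)}{2(1+a)^3}.
\end{align}
The levels $\theta>\tmax$ trace the vertical segment $(\dmax,V_\star\tmax^2/\theta^2)$; see~\cite[Sec.~III-B]{tk}.

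The volumetric converse of~\cite[Sec.~IV-A]{tk}, which extends~\cite[Th.~36]{kv}, reads
\begin{align}
M^\star(n,d,\epsilon)\ge\big(\sigma^2q/(nd)\big)^{n/2},\label{vol}
\end{align}
where $q$ is the $(1-\epsilon)$-quantile of $\chi_n^2$. If $\te\le\sigma_n^2$, then $\te=nd/q$ unless one codeword suffices. Since $\det\mathsf\Sigma=\sigma^{2n}$, the right side of~\eqref{vol} is then $e^{R(\te)}$.

\section{Main Results}\label{sec:main}
\subsection{Arbitrary Gaussian vectors}
\begin{theorem}\label{thm:main}
For each $\epsilon\in(0,1)$ there are constants $c_\epsilon,C_\epsilon>0$ such that, for every $n\ge1$, every positive definite $\mathsf\Sigma$ and every $d>0$,
\begin{align}
c_\epsilon\,\MM(\te)\le M^\star(n,d,\epsilon)\le C_\epsilon\,\MM(\te).
\end{align}
\end{theorem}
The lower bound is proved in Section~\ref{sec:conv} and the upper bound in Section~\ref{sec:ach}. Without the square-root factor, the lower bound needs no constant.

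\begin{theorem}[Stochastic domination]\label{thm:dom}
Let $\theta\in(0,\sigma_1^2]$. Every codebook with $|\mathcal C|\le e^{R(\theta)}$ satisfies
\begin{align}
\PP[D(\bU)>r]\ge\PP[T_\theta>r]\qquad\text{for all }r>0,
\end{align}
with strict inequality if $|\mathcal C|<e^{R(\theta)}$. In particular, $M^\star(n,d,\epsilon)\ge e^{R(\te)}$.
\end{theorem}
\begin{proof}
Section~\ref{sec:geo}.
\end{proof}
Shannon's converse compares a code with the test channel in mean. Theorem~\ref{thm:dom} compares them at every quantile, and hence under every increasing function of the squared error.

The correction $\frac12\log(1+\kappa)$ is not always $\frac12\log n$. For i.i.d.\ components of variance $\sigma^2$ we have $\kappa=n\frac{\theta}{\sigma^2}(1-\frac{\theta}{\sigma^2})$, so the correction fades both at very low and at very high rates.

\subsection{The Gauss-Markov source}
\begin{theorem}\label{thm:corner}
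Fix $a\in[0,1)$, $\sigma^2>0$ and $\epsilon\in(0,1)$, and consider the source~\eqref{GM}.
\begin{enumerate}
\item For fixed $d\in(0,\dmax)$, the remainder in~\eqref{GA} is $\frac12\log n+O(1)$.
\item Fix $A>0$. Uniformly over $d\ge\dmax-A/\sqrt n$, as $n\to\infty$,
\begin{align}
\log M^\star(n,d,\epsilon)=\lambda+\beta_a\frac{\lambda^{5/3}}{n^{2/3}}+\frac12\log(1+\lambda)+O(1),\label{window}
\end{align}
where
\begin{align}
\lambda\triangleq\Big(\frac{n(\dmax-d)}{2\tmax}+z\sqrt{nV_\star}\Big)_+,\qquad
\beta_a\triangleq\frac35\Big(\frac{3\pi\sqrt a}{1-a}\Big)^{2/3}.
\end{align}
\end{enumerate}
In particular, if $\epsilon<1/2$, then
\begin{align}
\log M^\star(n,\dmax,\epsilon)=z\sqrt{nV_\star}+\beta_a(z^2V_\star)^{5/6}\,n^{1/6}+\frac14\log n+O(1).\label{corner}
\end{align}
\end{theorem}
\begin{proof}
Appendix~\ref{app:GM}.
\end{proof}
The exponent $1/6$ comes from the parabolic peak of the spectrum. At $\dmax$ the code must remove squared error of order $\sqrt n$. For $a>0$ this puts the water level at a distance of order $n^{-1/3}$ below the peak, where each nat removes less error than at the peak by a relative amount of the same order. The term is absent for the innovation process, since $\beta_0=0$.

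\begin{corollary}[The vertical segment]\label{cor:segment}
Fix $\bar\theta>\tmax$ and $\epsilon<1/2$. Modify the covariance matrix of~\eqref{GM} by setting its $\lceil n^{3/4}\rceil$ largest eigenvalues to $\bar\theta$ and scaling the others by a common factor so that the trace is $n\dmax$. The limiting eigenvalue distribution is unchanged, and the modified source satisfies
\begin{align}
\log M^\star(n,\dmax,\epsilon)=(1+o(1))\,z\sqrt{nV_\star\tmax^2/\bar\theta^2}.
\end{align}
\end{corollary}
\begin{proof}
Appendix~\ref{app:GM}.
\end{proof}

\subsection{Technical tools}
\subsubsection{Decorrelation and normalization}
Rotations preserve squared error, so we replace $\bU$ by $\bX$ with $X_i=\sigma_iG_i$. By scaling, we take the water level under study to be $1$ and drop it from the notation. Let $k=\nu(1)$, and put
\begin{align}
w_i=\min(1,\sigma_i^2),\qquad v_i=(1-\sigma_i^{-2})_+,\qquad u_i=1-v_i,\qquad g_i=x_i/\sigma_i,\qquad T(\bx)=\sum_iw_ig_i^2 .
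\end{align}
Then $K=\sum v_i$ and $W=\sum w_i^2$. The variable $T=T(\bX)$ has mean $N$ and variance $2W$.

\subsubsection{Gaussian quadratic forms}
Let $H_i$ be i.i.d.\ standard Gaussian. A \emph{diagonal quadratic} is a variable
\begin{align}
F=\EE F+\sum_i\big(b_i(H_i^2-1)+l_iH_i\big).
\end{align}
Its variance is $\sum_i(2b_i^2+l_i^2)$, and we call $\max_i|b_i|$ its \emph{height}. The following estimates place no restriction on the $l_i$ or on the number of variables.

\begin{lemma}\label{lem:quad}
Let $F,F_1,F_2,L$ be diagonal quadratics in the same variables, and let $\varsigma=\sd(F)$.
\begin{enumerate}
\item[(a)] If $F$ has height at most $2$ and $\varsigma>0$, then $\sup_s|\PP[F-\EE F>s\varsigma]-Q(s)|\le C/\varsigma$.
\item[(b)] If $F_1,F_2$ have height at most $2$ and covariance matrix $\mathsf\Gamma$, then $(F_1,F_2)$ falls in any unit square with probability at most $C\det(\mathsf I+\mathsf\Gamma)^{-1/2}$. In particular, $F_1$ falls in any unit interval with probability at most $C(1+\Var F_1)^{-1/2}$.
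\item[(c)] If $F$ has height at most $1$, then for every unit interval $I$ and $A\ge0$,
\[\PP\big[F\in I,\ |L-\EE L|>A\,\sd(L)\big]\le Ce^{-A/4}(1+\varsigma^2)^{-1/2}.\]
\item[(d)] There is an absolute constant $B_0$ such that, if $F$ has height at most $1$, $\varsigma\ge2B_0$ and $|s|\le\varsigma^2/16$, then
\[\PP\big[|F-\EE F-s|\le B_0\big]\ge c\,\varsigma^{-1}e^{-4s^2/\varsigma^2}.\]
\end{enumerate}
\end{lemma}
\begin{proof}
Appendix~\ref{app:quad}.
\end{proof}
Part (a) has the following consequence. If $\te<\sigma_1^2$ and $W(\te)$ exceeds a constant depending on $\epsilon$, then
\begin{align}
\Big|nd-N(\te)-z\,\te\sqrt{2W(\te)}\Big|\le C_\epsilon\te.\label{quant}
\end{align}

\section{Converse}\label{sec:conv}
\subsection{A geometric proof}\label{sec:geo}
The argument is an instance of the hypothesis testing converse of~\cite[Th.~8]{kv}. The point is the choice of reference measure, which is flat in the coordinates above the water level and Gaussian in those below it.

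\begin{proof}[Proof of Theorem~\ref{thm:dom}]
Normalize $\theta=1$ and let $\mu(d\bx)=e^{(T(\bx)-r)/2}P_{\bX}(d\bx)$. The density of $\mu$ is proportional to
\begin{align}
\exp\Big(-\frac12\sum_{i>k}(\sigma_i^{-2}-1)x_i^2\Big),
\end{align}
which is even and log-concave. Let $\mathcal B(\by)$ be the closed ball of radius $\sqrt r$ around $\by$. Convolution preserves log-concavity~\cite{prekopa}, so $\by\mapsto\mu(\mathcal B(\by))$ is even and log-concave. It is therefore largest at $\by=\pmb0$; this is a case of Anderson's inequality~\cite{anderson}.

The map $\mathrm{diag}(\sigma_1,\dots,\sigma_k,1,\dots,1)$ sends $\mathcal B(\pmb0)$ onto $\mathcal E=\{\bx:T(\bx)\le r\}$. It has determinant $e^R$ and leaves the density of $\mu$ unchanged. Hence the union $\mathcal U$ of the balls around the codewords satisfies
\begin{align}
\mu(\mathcal U)\le|\mathcal C|\,\mu(\mathcal B(\pmb0))=|\mathcal C|e^{-R}\mu(\mathcal E).
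\end{align}
The signed measure $P_{\bX}-\mu$ is nonnegative on $\mathcal E$ and nonpositive outside it. Thus
\begin{align}
P_{\bX}(\mathcal U)\le P_{\bX}(\mathcal E)-\mu(\mathcal E)+\mu(\mathcal U)\le P_{\bX}(\mathcal E)-\big(1-|\mathcal C|e^{-R}\big)\mu(\mathcal E).
\end{align}
Since $\mu(\mathcal E)>0$, the inequality and its strict form follow. Taking $\theta=\te$ and $r=nd$ gives the last assertion, which is trivial if $\te=\sigma_1^2$.
\end{proof}

\subsection{Converse proof}
To gain the factor $\sqrt{1+\kappa}$, we show that only a small part of the boundary of a ball can lie near the boundary of $\mathcal E$. A joint local bound on the tilted information and the distortion is also the main idea of Tan's converse for discrete sources~\cite{tan}. Here their covariance matrix can degenerate, and one extra statistic is needed to rule this out uniformly in $\mathsf\Sigma$.

\begin{lemma}\label{lem:conv}
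There is an absolute constant $C_1$ such that, at water level $1\le\sigma_1^2$, for every codebook, every $r>0$ and every $B\ge0$,
\begin{align}
\PP[D(\bX)\le r]\le\PP[T\le r-B]+\frac{C_1}{\sqrt W}\Big(1+e^B\frac{|\mathcal C|}{\MM}\Big).
\end{align}
\end{lemma}
\begin{proof}
Put $\alpha=K/W$ and $\kappa_0=\sum v_i^2-K^2/W$, so that $\kappa=\kappa_0+\sum u_iv_i$. For real $s,t$,
\begin{align}
\sum_{i\le k}(s-tv_i)^2+s^2\sum_{i>k}w_i^2=W(s-\alpha t)^2+\kappa_0t^2.\label{square}
\end{align}
Consequently the statistic
\begin{align}
\Lambda(\bx)=\sum_iv_i(g_i^2-1)-\alpha\big(T(\bx)-N\big)
\end{align}
has mean $0$ and variance $2\kappa_0$ under $P_{\bX}$. For integers $j\ge0$, define
\begin{align}
\mathcal A_j=\big\{\bx:\ T(\bx)-r+B\in(j,j+1],\ |\Lambda(\bx)|\le j\sqrt{2\kappa_0}\big\},\qquad\mathcal A=\bigcup_j\mathcal A_j.
\end{align}
Summing Lemma~\ref{lem:quad}(c) over $j$ gives $\PP[T>r-B,\ \bX\notin\mathcal A]\le C/\sqrt W$. By the union bound, it suffices to prove that for every $\by$,
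\begin{align}
P_{\bX}(\mathcal B(\by)\cap\mathcal A)\le\frac{Ce^B}{\MM\sqrt W}.\label{oneball}
\end{align}

\emph{Change of measure.} Write $\rho=\|\bx-\by\|^2$ and $J=T(\bx)-\rho$. Define
\begin{align}
E_{\by}=\sum_{i>k}(1-w_i)y_i^2,\qquad p=\sum_{i\le k}u_i^2y_i^2+\sum_{i>k}w_iy_i^2 .
\end{align}
Completing squares gives
\begin{align}
P_{\bX}(d\bx)=e^{-R-E_{\by}/2-J/2}\,\Pi(d\bx),\label{back}
\end{align}
where $\Pi$ is the law under which $x_i=y_i+H_i$ for $i\le k$ and $x_i=w_iy_i+\sqrt{w_i}H_i$ for $i>k$. Under $\Pi$,
\begin{align}
\rho&=\sum_{i\le k}H_i^2+\sum_{i>k}\big(\sqrt{w_i}H_i-(1-w_i)y_i\big)^2,\label{rho}\\
J&=\sum_{i\le k}\big(-v_iH_i^2+2u_iy_iH_i+u_iy_i^2\big)+\sum_{i>k}\big(2\sqrt{w_i}y_iH_i+(2w_i-1)y_i^2\big).\label{J}
\end{align}
Both have height at most $1$, and $\Var\rho\ge2W$.

For integers $h,j\ge0$, let $\mathcal A_{hj}=\mathcal A_j\cap\{r-\rho\in[h,h+1)\}$ and $m=h+j+B+2$. On this set $0\le J-(h+j-B)\le2$, so $|J|\le m$. We claim that
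\begin{align}
e^{-E_{\by}/2}\,\Pi(\mathcal A_{hj})\le\frac{Cm}{\sqrt{W(1+\kappa)}}.\label{cell}
\end{align}
Multiplying by $e^{-R+(B-h-j)/2}$ and summing over $h,j$ then gives~\eqref{oneball}, by~\eqref{back}. It remains to prove the claim.

\emph{Case 1: $\kappa_0+p\ge\kappa/2$.} By~\eqref{square}, \eqref{rho} and~\eqref{J},
\begin{align}
\Var[s\rho+tJ]=2W(s-\alpha t)^2+2\kappa_0t^2+4t^2\sum_{i\le k}u_i^2y_i^2+4\sum_{i>k}w_iy_i^2\big(t-s(1-w_i)\big)^2 .
\end{align}
Also $t^2\sum_{i>k}w_iy_i^2\le2\sum_{i>k}w_iy_i^2(t-s(1-w_i))^2+2s^2E_{\by}$. Therefore
\begin{align}
s^2+t^2+\Var[s\rho+tJ]\ge2W(s-\alpha t)^2+\frac{1+\kappa_0+p}{2(1+E_{\by})}\,t^2 .
\end{align}
The covariance matrix $\mathsf\Gamma$ of $(\rho,J)$ thus satisfies $\det(\mathsf I+\mathsf\Gamma)\ge W(1+\kappa/2)/(1+E_{\by})$. Since $e^{-E_{\by}/2}\sqrt{1+E_{\by}}\le1$, Lemma~\ref{lem:quad}(b) gives~\eqref{cell}.

\emph{Case 2: $\kappa_0+p<\kappa/2$.} If $\sqrt\kappa<8m$, then~\eqref{cell} follows from Lemma~\ref{lem:quad}(b) applied to $\rho$ alone. Otherwise consider $L=(1-\alpha)J-\Lambda$. On $\mathcal A_{hj}$ we have $|L|\le m(1+\sqrt\kappa)\le\kappa/4$. Under $\Pi$,
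\begin{align}
L={}&\sum_{i\le k}\Big[(\alpha-v_i-u_iv_i)(H_i^2-1)+2u_i^2y_iH_i+u_i^2y_i^2-u_iv_i\Big]\notag\\
&+\sum_{i>k}\Big[\alpha w_i(H_i^2-1)+2\sqrt{w_i}\,\gamma_iy_iH_i+\big(w_i-\gamma_i(1-w_i)\big)y_i^2\Big],
\end{align}
where $\gamma_i=1-\alpha(1-w_i)\in[0,1]$. Using~\eqref{square} with $(s,t)=(\alpha,1)$, we obtain
\begin{align}
\EE L\le p-(\kappa-\kappa_0)<-\kappa/2,\qquad \Var L\le4\kappa_0+4\sum_iu_i^2v_i^2+4p\le6\kappa.
\end{align}
So $L-\EE L>\frac{\sqrt\kappa}{10}\sd(L)$ on $\mathcal A_{hj}$. Lemma~\ref{lem:quad}(c) with $F=\rho$ gives $\Pi(\mathcal A_{hj})\le Ce^{-\sqrt\kappa/40}/\sqrt W$, which implies~\eqref{cell}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
If $\te=\sigma_1^2$, then $M^\star=\MM=1$. Otherwise normalize $\te=1$ and put $r=nd$. By~\eqref{quant} and Lemma~\ref{lem:quad}(a), there are $B$ and $W_0$, depending only on $\epsilon$, such that
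\[\PP[r-B<T\le r]\ge2C_1/\sqrt W\qquad\text{whenever }W\ge W_0.\]
A code with $\PP[D(\bX)\le r]\ge1-\epsilon=\PP[T\le r]$ then has $|\mathcal C|\ge e^{-B}\MM$, by Lemma~\ref{lem:conv}. If $W<W_0$, then $\kappa<W_0$ and Theorem~\ref{thm:dom} suffices.
\end{proof}

\section{Achievability}\label{sec:ach}
\subsection{Outline of the achievability proof}
We first match the test channel up to an error of order $W^{-1/2}$ in probability.

\begin{lemma}\label{lem:ach}
At water level $1\le\sigma_1^2$, for every $r>0$ there is a codebook with $|\mathcal C|\le3\MM$ and
\begin{align}
\PP[D(\bX)>r]\le\PP[T>r]+C/\sqrt W.
\end{align}
\end{lemma}

\begin{remark}
Lemmas~\ref{lem:conv} and~\ref{lem:ach} together give a statement with no dependence on $\epsilon$. For all $\mathsf\Sigma$, $\theta\in(0,\sigma_1^2]$ and $d>0$, the least excess-distortion probability with $\lfloor3\MM(\theta)\rfloor$ codewords is within $C/\sqrt{W(\theta)}$ of $\PP[T_\theta>nd]$.
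\end{remark}

The codebook has a random part and a deterministic part. The random part follows the random coding method of~\cite{kv,tk} and starts from the RDF-achieving reproduction $\bY^\star$, whose coordinates are independent $\mathcal N(0,(\sigma_i^2-1)_+)$. At high rates we concentrate its law near an ellipsoidal shell, in analogy with the spherical codebooks used for i.i.d.\ sources~\cite{kv}. The deterministic part controls rare outcomes when $K$ is much smaller than $W$. At the end we remove the error $C/\sqrt W$ at the cost of a constant factor in size.

The deterministic part uses a scalar compander. Given an integer $m\ge1$, round $g/(1+|g|)$ toward zero to a multiple of $1/m$, and map the result back to a point $\hat g$. This quantizer has $2m-1$ values, and
\begin{align}
|g-\hat g|\le\min\big(|g|,\ (1+|g|)^2/m\big).\label{comp}
\end{align}
Apply it to each $g_i$, $i\le k$, with $m=\lfloor(\sigma_i+1)/2\rfloor\ge\sigma_i/3$, and reproduce the other coordinates by zero. The resulting codebook $\mathcal C_0$ has at most $e^R$ points. Using the first bound in~\eqref{comp} when $\sigma_i^2\le2$ and the second otherwise, we see that its squared error is at most
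\begin{align}
T(\bx)+\Xi(\bx),\qquad\Xi(\bx)\triangleq18\sum_iv_i(1+|g_i|)^4.
\end{align}
For every unit interval $I$,
\begin{align}
\EE\big[\Xi(\bX)^4\,1\{T\in I\}\big]\le CK^4/\sqrt W.\label{Xi}
\end{align}
To see this, expand the fourth power and condition on the at most four coordinates in each term. The remaining part of $T$ has variance at least $2(W-4)_+$, so Lemma~\ref{lem:quad}(b) applies.

\subsection{The probability of a distortion ball}
Consider the statistics
\begin{align}
\Lambda_1=\sum_iv_i(g_i^2-1),\qquad\Lambda_2=\sum_iu_iv_i(g_i^2-1),\qquad\Lambda_3=\sum_i(w_i-v_i^2)(g_i^2-1).
\end{align}
Under $P_{\bX}$ their variances are at most $2K$, $2\min(K,\bar K)$ and $8\bar K$, respectively. Call $\bx$ \emph{$t$-typical} if each $|\Lambda_i(\bx)|$ is at most $t^{1/4}$ times its standard deviation. Put $\ell=\sqrt{1+\bar K}$.

\begin{lemma}\label{lem:ball}
There is an absolute constant $t_0\ge1$ such that, if $t_0\le t\le K^{3/4}$ and $\bx$ is $t$-typical, then
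\begin{align}
\PP\Big[\|\bx-\bY^\star\|^2\le T(\bx)+t,\ \ \big|T(\bY^\star)-(K+T(\bx)-N)\big|\le Ct^2\ell\Big]\ge\frac{e^{-R+t/3}}{\sqrt K}.
\end{align}
\end{lemma}
\begin{proof}
Let $F=\|\bx-\by\|^2-T(\bx)$. By Bayes' formula,
\begin{align}
P_{\bY^\star}(d\by)=e^{-R+F/2}\,\Pi'(d\by),\label{fwd}
\end{align}
where under $\Pi'$ we have $y_i=v_ix_i-\sqrt{v_i}H_i$. Under this law,
\begin{align}
F=\sum_{i\le k}\big[(\sqrt{u_i}\,g_i+\sqrt{v_i}H_i)^2-g_i^2\big],\qquad T(\by)=\sum_{i\le k}\big(v_ig_i-\sqrt{u_iv_i}H_i\big)^2 .
\end{align}
Hence $F$ has height at most $1$, mean $-\Lambda_1$, and variance $\sum(2v_i^2+4u_iv_i)+4\Lambda_2$. Since $K\ge t^{4/3}$, this variance lies in $[K,5K]$ if $t_0$ is large.

Apply Lemma~\ref{lem:quad}(d) with $s=t-B_0+\Lambda_1$. For large $t_0$ we have $|s|\le t+t^{1/4}\sqrt{2K}\le K/16$ and $s^2/K\le6t^{2/3}$. Therefore
\begin{align}
\Pi'[t-2B_0\le F\le t]\ge c\,e^{-24t^{2/3}}/\sqrt K.\label{shell}
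\end{align}
Under $\Pi'$, the variable $T(\by)$ has mean $K+T(\bx)-N-\Lambda_3$ and variance at most $6\bar K+4|\Lambda_2|$. By typicality, the second condition in the lemma holds whenever $T(\by)$ is within $t$ standard deviations of its mean. By Lemma~\ref{lem:quad}(c), imposing this reduces the probability in~\eqref{shell} by at most $Ce^{-t/4}/\sqrt K$. Now~\eqref{fwd} gives the lower bound
\[e^{-R+t/2-B_0}\big(c\,e^{-24t^{2/3}}-Ce^{-t/4}\big)/\sqrt K,\]
which is at least $e^{-R+t/3}/\sqrt K$ if $t_0$ is large.
\end{proof}

\subsection{Achievability proof}
\begin{proof}[Proof of Lemma~\ref{lem:ach}]
Add to $\mathcal C_0$ a set of $\lceil\MM\rceil$ codewords drawn independently from a law $P_{\bY}$ chosen below. The total size is at most $3\MM$. The random codewords all miss $\mathcal B(\bx)$ with probability
\[\phi(\bx)\le\exp\big(-\MM P_{\bY}(\mathcal B(\bx))\big).\]
For integers $j\ge0$, let $\mathcal L_j=\{\bx:r-T(\bx)\in[j,j+1)\}$, and let $p_j$ be the probability, over source and codebook, that $\bX\in\mathcal L_j$ and $D(\bX)>r$. It suffices to show that $\sum_jp_j\le C/\sqrt W$. Put $t_j=\min(j,K^{3/4})$.

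\emph{Case 1: $K\le W/2$.} Here $\kappa\ge K/2$, and we take $P_{\bY}=P_{\bY^\star}$. If $t_j\ge t_0$ and $\bx\in\mathcal L_j$ is $t_j$-typical, Lemma~\ref{lem:ball} gives $\phi(\bx)\le\exp(-ce^{t_j/3})$. We bound the atypical part of $\mathcal L_j$ by Lemma~\ref{lem:quad}(c). If $t_j<t_0$, we bound all of $\mathcal L_j$ by Lemma~\ref{lem:quad}(b). For every $j$ this yields
\begin{align}
\EE\big[\phi(\bX)1\{\bX\in\mathcal L_j\}\big]\le C\exp(-ct_j^{1/4})/\sqrt W.\label{layer}
\end{align}
The terms with $j\le K^{3/4}$ therefore sum to at most $C/\sqrt W$. For $j>K^{3/4}$, an error in $\mathcal L_j$ also requires $\Xi>j$. The Cauchy--Schwarz and Markov inequalities, together with~\eqref{Xi} and~\eqref{layer}, give
\[p_j\le C\exp(-cK^{3/16})\,K^2j^{-2}/\sqrt W.\]
These terms also sum to at most $C/\sqrt W$.

\emph{Case 2: $K>W/2$.} Here $1+\kappa\ge\ell^2/2$. Chebyshev's inequality gives $\PP[|T-N|>K^{3/4}/2]\le C/\sqrt W$. We may thus assume that $r\le N+K^{3/4}/2$, since a code for this threshold serves all larger ones. By the same inequality, the sets $\mathcal L_j$ with $j>K^{3/4}$ then have total probability at most $C/\sqrt W$. Take
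\begin{align}
P_{\bY}(d\by)=\frac1Z\Big(1+\frac{|T(\by)-(K+r-N)|}{\ell}\Big)^{-2}P_{\bY^\star}(d\by).
\end{align}
The variable $T(\bY^\star)$ has height at most $1$ and variance $2\sum v_i^2\ge2K^2/W>K$. Summing Lemma~\ref{lem:quad}(b) over unit intervals shows that the normalizing constant satisfies $Z\le C\ell/\sqrt K$. For $t_0\le j\le K^{3/4}$ and $j$-typical $\bx\in\mathcal L_j$, Lemma~\ref{lem:ball} now gives
\[\MM P_{\bY}(\mathcal B(\bx))\ge\MM\cdot\frac{c\sqrt K}{\ell j^4}\cdot\frac{e^{-R+j/3}}{\sqrt K}\ge cj^{-4}e^{j/3}.\]
As before, \eqref{layer} follows for all $j\le K^{3/4}$, and summing completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
We may assume that $\te=1<\sigma_1^2$. Put $r=nd$, and let $\Delta$ be a large constant depending only on $\epsilon$.

\emph{Case 1: $N(1)-N(1/2)\ge\Delta$.} Choose $\theta\in[1/2,1)$ with $N(\theta)=N-\Delta$. Then $R(\theta)\le R+\Delta$ by~\eqref{count}. Since $-K'(s)\le\nu(s)/s$ almost everywhere, $K(\theta)\le K+2\Delta$. Also $\bar K(\theta)\le4\bar K$. Thus $\MM(\theta)\le C_\epsilon\MM$ by~\eqref{kmin}.

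We have $W\ge\nu(1/2)/4\ge\Delta/2$, so~\eqref{quant} applies if $\Delta$ is large. The variance $2W'$ of $T_\theta$ satisfies $\max(W/4,W-2\Delta)\le W'\le W$, so $0\le\sqrt{2W}-\sqrt{2W'}\le4\sqrt\Delta$. For large $\Delta$, with $C_\epsilon$ the constant in~\eqref{quant},
\begin{align}
\frac{r-N(\theta)}{\sqrt{2W'}}\ge z+\frac{\Delta-C_\epsilon-4|z|\sqrt\Delta}{\sqrt{2W'}}\ge z+\frac{\Delta}{2\sqrt{2W}}.
\end{align}
Apply Lemma~\ref{lem:ach} at level $\theta$, noting that $W(\theta)\ge W$, and then apply Lemma~\ref{lem:quad}(a) to $T_\theta$. We obtain a code of size at most $3\MM(\theta)$ whose excess-distortion probability is at most
\[\epsilon-c_\epsilon\min\big(1,\Delta/\sqrt W\big)+C/\sqrt W,\]
where $c_\epsilon$ does not depend on $\Delta$. Since $W\ge\Delta/2$, this is at most $\epsilon$ for large $\Delta$. We now fix $\Delta$.

\emph{Case 2: $N(1)-N(1/2)<\Delta$.} Then $1\le k\le2\Delta$. Quantize each $g_i$, $i\le k$, by the compander with parameter $\lceil m\sigma_i\rceil$, where $m\ge1$ will depend only on $\epsilon$. This uses at most $(3m)^ke^R$ codewords. Put
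\begin{align}
\chi=\sum_{i\le k}G_i^2,\qquad\eta=m^{-2}\sum_{i\le k}(1+|G_i|)^4,\qquad\xi=r-\sum_{i>k}w_iG_i^2.
\end{align}
The variable $\xi$ is independent of $(\chi,\eta)$, and $\PP[\chi\le\xi]=1-\epsilon$. By~\eqref{comp}, the code succeeds when $\eta\le\xi$.

By Lemma~\ref{lem:quad}(b), $\xi$ falls in any unit interval with probability at most $C_\epsilon/\sqrt W$. We claim that there are $0<b_1<b_2$, depending only on $\epsilon$, with
\begin{align}
\PP[b_1\le\xi\le b_2]\ge c_\epsilon/\sqrt W.
\end{align}
For $W$ above a constant depending on $\epsilon$, this follows from~\eqref{quant} and Lemma~\ref{lem:quad}(a), with $b_1=1$ and $b_2$ large. For smaller $W$, choose $b_1$ with $\PP[G_1^2<b_1]\le(1-\epsilon)/2$, so that $\PP[\xi\ge b_1]\ge(1-\epsilon)/2$. Chebyshev's inequality gives $\EE\xi\le k+\sqrt{2W/\epsilon}$, and then $\PP[\xi>b_2]\le(1-\epsilon)/4$ for large $b_2$. This proves the claim.

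For $0<b<\min(1,b_1)$, independence gives
\begin{align}
\PP[\eta\le\xi]-\PP[\chi\le\xi]&\ge\PP[b\le\xi<\chi]-\PP[\chi\le\xi<b]-\PP[b\le\xi<\eta]\\
&\ge\frac{c_\epsilon\PP[G_1^2>b_2]-C_\epsilon\PP[G_1^2<b]-C_\epsilon\EE[(1+\eta)1\{\eta>b\}]}{\sqrt W}.
\end{align}
Since $\EE\eta\le C\Delta/m^2$, the numerator is positive if we first take $b$ small and then $m$ large. Both choices depend only on $\epsilon$.
\end{proof}

\section{Conclusion}
Reverse waterfilling at a quantile continues the volumetric converse to all distortions. Together with the factor $\sqrt{1+\kappa}$, it determines the minimum code size of any Gaussian vector under squared error, up to constants depending on $\epsilon$. By~\eqref{quant}, the Gaussian fluctuation enters this formula as a shift of the distortion. The approximation~\eqref{GA} results from linearizing the RDF in that shift, and the $n^{1/6}$ term in~\eqref{corner} is the error of the linearization at $\dmax$.

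Two problems remain open.
\begin{itemize}
\item Our constants are not optimized and are too large for numerical use. We do not know the best order of $C_\epsilon/c_\epsilon$ as $\epsilon\to0$, where the problem approaches that of covering an ellipsoid.
\item Theorem~\ref{thm:dom} uses both Gaussianity and the Euclidean norm. It would be interesting to identify other sources for which the optimal test channel is stochastically better than every code of the same rate.
\end{itemize}

\appendices
\section{Proof of Lemma~\ref{lem:quad}}\label{app:quad}
The characteristic function $\varphi$ of $F-\EE F$ satisfies, with $\mathrm j$ the imaginary unit,
\begin{align}
\log\varphi(s)=\sum_i\Big[-\frac12\log(1-2\mathrm jsb_i)-\mathrm jsb_i-\frac{s^2l_i^2}{2(1-2\mathrm jsb_i)}\Big].
\end{align}
If the height is at most $4$ and $|s|\le1$, it follows term by term that
\begin{align}
|\varphi(s)|\le e^{-cs^2\varsigma^2},\qquad\big|\log\varphi(s)+s^2\varsigma^2/2\big|\le C|s|^3\varsigma^2.\label{cf}
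\end{align}

(a) By the smoothing inequality~\cite[Ch.~XVI.3]{feller}, the supremum is at most
\[C\int_{-1}^1\frac{|\varphi(s)-e^{-s^2\varsigma^2/2}|}{|s|}\,ds+\frac C\varsigma\le C\varsigma^2\int_{-\infty}^\infty s^2e^{-cs^2\varsigma^2}ds+\frac C\varsigma\le\frac C\varsigma.\]

(b) Esseen's inequality~\cite{esseen} bounds the probability of a unit square by $C$ times the integral over $[-1,1]^2$ of the modulus of the joint characteristic function. By~\eqref{cf} applied to $s_1F_1+s_2F_2$, this modulus is at most $C\exp(-c\,\pmb s^\top(\mathsf I+\mathsf\Gamma)\pmb s)$ on that square. Integrating over $\mathbb R^2$ gives the claim. For the one-dimensional bound, take $F_2=0$.

(c) We may assume that $\EE L=0$ and $\Var L=1$. Let $b_i',l_i'$ be the coefficients of $L$, and tilt the measure by $e^{\tau L}$ with $\tau=\pm1/4$. The $H_i$ remain independent Gaussians, with variances $s_i^2=(1-2\tau b_i')^{-1}\in[1/2,2]$ and means $m_i=\tau l_i's_i^2$. Thus $\sum m_i^2\le1/4$, and
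\[\log\EE e^{\tau L}=\sum_i\big(\log s_i-\tau b_i'+\tfrac12\tau^2l_i'^2s_i^2\big)\le C.\]
Under the tilted law, $F$ is a diagonal quadratic of height at most $2$ and variance
\[\sum_i\big(2b_i^2s_i^4+s_i^2(l_i+2b_im_i)^2\big)\ge\varsigma^2/4-1/2.\]
By (b), $\PP[F\in I,\ \pm L>A]\le e^{-A/4}\,\EE[e^{\tau L}1\{F\in I\}]\le Ce^{-A/4}(1+\varsigma^2)^{-1/2}$.

(d) Assume that $\EE F=0$, and let $\psi(\tau)=\log\EE e^{\tau F}\ge0$. For $|\tau|\le1/4$,
\[\psi''(\tau)=\sum_i\Big(\frac{2b_i^2}{(1-2\tau b_i)^2}+\frac{l_i^2}{(1-2\tau b_i)^3}\Big)\in[\varsigma^2/4,\ 8\varsigma^2].\]
Hence $\psi'(\tau)=s$ for some $\tau$ with $|\tau|\le4|s|/\varsigma^2\le1/4$. Under the law tilted by $e^{\tau F}$, the variable $F$ has mean $s$, variance $\psi''(\tau)$ and height at most $2$. By (a), the event $|F-s|\le B_0$ has tilted probability at least $1/\varsigma$ if $B_0$ is a large absolute constant and $\varsigma\ge2B_0$. Undoing the tilt multiplies this by at least $e^{\psi(\tau)-\tau s-B_0/4}\ge c\,e^{-4s^2/\varsigma^2}$.\qed

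\section{Proofs for the Gauss-Markov Source}\label{app:GM}
\begin{proof}[Proof of Theorem~\ref{thm:corner}]
Implicit constants here may depend on the fixed parameters. The interlacing and Gershgorin bounds in the proof of~\cite[Lem.~1]{tk} give
\[S(i\pi/n)\le\sigma_i^2\le S((i-1)\pi/n),\qquad1\le i\le n.\]
Let $\omega(s)$ be the fraction of $w\in[0,\pi]$ with $S(w)>s$. Then
\begin{align}
|\nu(s)-n\omega(s)|\le1,\qquad\text{and }\nu(s)=0\text{ for }s\ge\tmax.\label{nu}
\end{align}
For $\theta$ bounded away from zero, each quantity in~\eqref{count} is therefore $n$ times its spectral limit, plus $O(1)$. All eigenvalues lie in $[d_c,\tmax]$, so $W(\theta)\asymp n$ for all $\theta\le\sigma_1^2$. Hence~\eqref{quant} applies for large $n$ whenever $\te<\sigma_1^2$.

\emph{Part 1.} Let $\theta<\tmax$ be the level in~\eqref{disp}. For large $n$, Chebyshev's inequality gives $\te<\sigma_1^2$, and~\eqref{quant} gives $N(\te)-N(\theta)=O(\sqrt n)$. Since $\omega$ is bounded below near $\theta$, we get $\te-\theta=O(n^{-1/2})$. By~\eqref{count} and~\eqref{quant},
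\[R(\te)=R(\theta)+\frac{N(\theta)-N(\te)}{2\theta}+O(1)=n\mathbb R(d)+z\sqrt{nV(d)}+O(1).\]
Both $K(\te)$ and $\bar K(\te)$ are of order $n$, so the claim follows from~\eqref{kmin} and Theorem~\ref{thm:main}.

\emph{Part 2.} By~\eqref{nu}, $\sum\sigma_i^2=n\dmax+O(1)$ and $\sum\sigma_i^4=2n\tmax^2V_\star+O(1)$. If $\te=\sigma_1^2$, then $M^\star=1$, and Lemma~\ref{lem:quad}(a) applied to $\|\bX\|^2/\tmax$ gives $\lambda=O(1)$. So~\eqref{window} holds in this case.

Otherwise write $\te=\tmax(1-\delta)$ and $\tilde\nu(t)=\nu(\tmax(1-t))$, and put
\begin{align}
\lambda'\triangleq\frac{\sum_i\sigma_i^2-N(\te)}{2\tmax}=\frac12\int_0^\delta\tilde\nu(t)\,dt\ge0.
\end{align}
Since $\te^2W(\te)=\sum\sigma_i^4-O(\lambda')$, inequality~\eqref{quant} gives
\[\lambda'=\frac{n(\dmax-d)}{2\tmax}+z\sqrt{nV_\star}+O\Big(1+\frac{\lambda'}{\sqrt n}\Big).\]
Hence $\lambda'=O(\sqrt n)$ and $\lambda'=\lambda+O(1)$. By~\eqref{count},
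\begin{align}
R(\te)=\lambda'+\frac12\int_0^\delta\frac{t}{1-t}\,\tilde\nu(t)\,dt.\label{Rsplit}
\end{align}

If $a=0$, then $\tilde\nu=n$ and $\delta=O(n^{-1/2})$, so the last term in~\eqref{Rsplit} is $O(1)$. If $a>0$, then $S(w)/\tmax=1-aw^2/(1-a)^2+O(w^4)$. By~\eqref{nu}, as $t\downarrow0$,
\[\tilde\nu(t)=nb\sqrt t\,(1+O(t))+O(1),\qquad b\triangleq\frac{1-a}{\pi\sqrt a}.\]
As $\tilde\nu$ is nondecreasing, $\lambda'=O(\sqrt n)$ forces $\delta=O(n^{-1/3})$. With $\lambda_0=nb\delta^{3/2}/3$, we then have $\lambda=\lambda_0+O(n^{1/6})$. The last term in~\eqref{Rsplit} equals
\[\frac15nb\,\delta^{5/2}+O(n^{-1/6})=\beta_a\frac{\lambda_0^{5/3}}{n^{2/3}}+O(n^{-1/6})=\beta_a\frac{\lambda^{5/3}}{n^{2/3}}+O(n^{-1/6}).\]
The last step uses that $x^{5/3}n^{-2/3}$ has derivative $O(n^{-1/3})$ for $x=O(\sqrt n)$.

In both cases $K(\te)\asymp\lambda'$ by~\eqref{count}, while $\bar K(\te)\asymp n$. Thus $1+\kappa(\te)\asymp1+\lambda$, and Theorem~\ref{thm:main} gives~\eqref{window}. Setting $d=\dmax$ gives~\eqref{corner}.
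\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:segment}]
The common factor is $1-O(n^{-1/4})$. Hence the limiting eigenvalue distribution is unchanged, and $\sum\sigma_i^4=(2\tmax^2V_\star+o(1))n$. Since $\epsilon<1/2$, Lemma~\ref{lem:quad}(a) gives $\te<\sigma_1^2=\bar\theta$ for large $n$. By~\eqref{quant},
\[\lceil n^{3/4}\rceil(\bar\theta-\te)\le\int_{\te}^{\bar\theta}\nu(s)\,ds=z\,\te\sqrt{2W(\te)}+O(1)=O(\sqrt n).\]
Thus $\te\to\bar\theta$, and the integral equals $(2+o(1))\,z\,\tmax\sqrt{nV_\star}$. By~\eqref{count}, $R(\te)$ is this integral divided by $2\bar\theta+o(1)$. Since $\kappa\le n$, Theorem~\ref{thm:main} completes the proof.
\end{proof}

\end{document}
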